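\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\bar\varepsilon}
\newcommand{\qf}{q_{\tilde f}}
\newcommand{\Rf}{R^{\mathrm f}}
\newcommand{\Rc}{R^{\mathrm c}}
\DeclareMathOperator*{\Argmin}{Argmin}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{rem}[theorem]{Remark}

\begin{document}

\title{A tight lower bound for methods that minimize\\ combinations of quadratic cuts over a polytope}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the minimization over a polytope of a function $\tilde f$ such that $\tilde f-\frac{\mu}{2}\|\cdot\|^2$ is convex and has an $L$-Lipschitz gradient. The QCC method of Guigues and Washington reduces a unit initial gap to $\eps$ in $\mathcal O((1+L/\mu)\log(1/\eps))$ iterations. We show that no way of combining its quadratic cuts improves this dimension-free bound by more than a constant factor. For every sufficiently large $L/\mu$ and every $\eps<1/32$, we construct one instance on which every method whose trial points minimize affine combinations of the previous cuts needs $\Omega((L/\mu)\log(1/\eps))$ iterations. The weights may have any sign and may be chosen with full knowledge of the instance. This covers the one-cut, two-cuts and multiple-cuts schemes, with any rule for varying their parameter $\tau$. If a proximal term with feasible centers and stepsizes at least $\lambda$ is added, the statement holds with $L/(\mu+1/\lambda)$ in place of $L/\mu$. The constraints are essential: without them, suitable weights give Nesterov's accelerated rate.
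\end{abstract}

\section{Introduction}\label{sec:intro}

This paper determines how much can be gained, in the worst case, by changing the way quadratic cuts are combined into a model. We study the problem
\begin{equation}\label{eq:pb}
\phi_*:=\min\{\phi(x):=\tilde f(x)+\tilde h(x):x\in\R^n\}
\end{equation}
under the following assumptions, where $L>0$ and $\mu\ge0$:
\begin{itemize}
\item[(A1)] $\tilde h$ is the indicator function of a nonempty polytope $X$;
\item[(A2)] $\tilde f-\frac\mu2\|\cdot\|^2$ is convex and differentiable on $\R^n$, and its gradient is $L$-Lipschitz.
\end{itemize}
Each trial point $x$ provides a minorant of $\tilde f$, the quadratic cut
\[
\qf(u;x)=\tilde f(x)+\langle\nabla\tilde f(x),u-x\rangle+\frac\mu2\|u-x\|^2 .
\]

Guigues and Washington \cite{gw} use these cuts in two methods. In QCC, which descends from Kelley's method \cite{kelley}, the next trial point minimizes a model built from the cuts. In QB, which builds on \cite{liangmonteiro}, a proximal term with stepsize $\lambda$ is added to the model. For $\mu>0$, the complexity bounds of \cite{gw} for both methods have the form $\mathcal O((1+L/\mu)\log(1/\eps))$, whereas accelerated gradient methods replace $L/\mu$ by its square root \cite{nesterovbook,nesterov13}. The model update depends on a fixed parameter $\tau$. Questions (A) and (B) at the end of \cite{gw} propose to let $\tau$ and $\lambda$ vary and to look for good ways of choosing them.

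There are reasons to expect a gain. For nonsmooth problems, the choice $\tau_j=j/(j+2)$ removes the logarithm from the leading term \cite{liang}. For $\tilde h=0$, the one-cut scheme of QCC is gradient descent with stepsize $(1-\tau_j)/\mu$, and varying the stepsizes of gradient descent lowers the exponent of the condition number from $1$ to about $0.79$ \cite{silver}. More general weights even give the exponent $1/2$ when $\tilde h=0$, see Remark \ref{rem:unconstrained}. Lower models have also been combined with acceleration in \cite{dfr,burns,linzhang}, by means of line searches or averaging steps that QCC does not have.

Known lower bounds do not exclude such a gain. The classical bound for smooth problems is of order $\sqrt{L/\mu}\log(1/\eps)$ \cite{ny,nesterovbook}. The bound of \cite{zsv} for regularized cutting plane methods concerns nonsmooth objectives. Recent bounds for stepsize schedules \cite{machen,liuye,jeonghong} concern gradient descent, for which the optimal exponent is below $1$. Acceleration is impossible for some classes of functions that are only smooth relative to a Bregman kernel \cite{dtdb,aguirre}. Our functions are smooth in the Euclidean sense, so an obstruction has to come from the way the trial points are chosen.

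\medskip
\noindent\textbf{We obtain the following results.}

\medskip
\noindent\textbf{(A) For QCC.} Let $L/\mu$ exceed a universal constant and let $\eps<1/32$. We construct an instance with initial gap at most $1$ on which $\Omega((L/\mu)\log(1/\eps))$ iterations are needed whenever each trial point minimizes over $X$ an affine combination of the previous cuts. This matches the upper bound of \cite{gw} up to a constant factor. The instance does not depend on the weights, so the bound holds even if they are chosen with complete knowledge of $\tilde f$ and $X$. In particular, under (A1)--(A2), no rule for $\tau_j$, for aggregation or for cut selection improves the order of the complexity of the three schemes of \cite{gw}. We know of no published lower bound for this class of methods beyond the classical one.

\medskip
\noindent\textbf{(B) For QB.} If a proximal term is added, with arbitrary centers in $X$ and arbitrary stepsizes $\lambda_j\ge\lambda$, the same statement holds with $L/(\mu+1/\lambda)$ in place of $L/\mu$. Hence the order $(L/\mu)\log(1/\eps)$ cannot be improved with stepsizes $\lambda_j\ge1/\mu$. We do not claim that the bound is tight for smaller stepsizes.

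\medskip
Two ingredients of the proof are standard. One is to let each iteration reveal only a few new coordinates \cite{ny,nesterovbook}. The other is to smooth a maximum of slightly shifted pieces by infimal convolution \cite{guzman}. The new ingredient is a recursive polytope that keeps the minimizers of all models away from the points where the gradient would reveal more. The dimension grows with $L/\mu$ and $\log(1/\eps)$. The universal constants are far too poor for the bound to have numerical value.

Section \ref{sec:class} defines the class of methods and Section \ref{sec:instance} constructs the instance. Section \ref{sec:analysis} proves the lower bound, which is Theorem \ref{thm:main}. Section \ref{sec:conc} lists some open questions.

\subsection{Basic definitions and notation}

The norm is Euclidean, logarithms are natural unless a base is shown, and $1/\infty=0$. A point $u$ is $\eps$-optimal if $\phi(u)-\phi_*\le\eps$. The \emph{initial gap} at $x_0\in X$ is
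\[
\Delta_0=\phi(x_0)-\min_{u\in X}\qf(u;x_0),
\]
which is at least $\phi(x_0)-\phi_*$. A vector $d$ is a \emph{feasible direction} at a point $\xi$ of a polytope $Y$ if $\xi+td\in Y$ for small $t>0$.

We use the following facts \cite{moreau}. If $g:\R^n\to\R$ is convex, its Moreau envelope $x\mapsto\min_u\{g(u)+\frac12\|u-x\|^2\}$ is convex and has a $1$-Lipschitz gradient. The gradient at $x$ equals $x-x'$, where $x'$ is the minimizer, and it belongs to $\partial g(x')$.

\section{Methods based on combinations of quadratic cuts}\label{sec:class}

Our lower bound applies to the following framework, which we call CQC (Combination of Quadratic Cuts). It has one parameter $\lambda\in(0,+\infty]$.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

CQC$(\lambda)$

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Start from $x_0\in X$ with $j=1$.
\item[1.] Choose real weights $\alpha_{j0},\dots,\alpha_{j,j-1}$ with sum $1$, a center $\hat x_j\in X$ and a stepsize $\lambda_j\in[\lambda,+\infty]$.
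\item[2.] Compute
\begin{equation}\label{eq:cqc}
x_j\in\Argmin_{u\in X}\Big\{\sum_{i=0}^{j-1}\alpha_{ji}\,\qf(u;x_i)+\frac1{2\lambda_j}\|u-\hat x_j\|^2\Big\}.
\end{equation}
\item[3.] Increase $j$ by one and return to Step 1.
\end{itemize}
\rule[0.5ex]{\columnwidth}{1pt}

A \emph{run} is any sequence $(x_j)$ that can be obtained in this way. No restriction is placed on the information used in Step 1. For $\lambda=+\infty$ there is no proximal term.

We call $\Gamma_j$ a \emph{cut model} if $\Gamma_j=\tilde h+\max_l Q_l$, where the maximum is finite and each $Q_l$ is a convex combination of $\qf(\cdot;x_0),\dots,\qf(\cdot;x_{j-1})$. When started from a cut model, the three schemes of \cite{gw} produce cut models:
\begin{itemize}
\item[(E1)] the \textbf{one-cut scheme} $\Gamma_{j+1}=\tau_j\Gamma_j+(1-\tau_j)[\qf(\cdot;x_j)+\tilde h]$, for any $\tau_j\in[0,1]$;
\item[(E2)] the \textbf{two-cuts scheme}, which takes the maximum of the last cut and an aggregate cut;
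\item[(E3)] the \textbf{multiple-cuts scheme}, which takes the maximum of some or all of the cuts.
\end{itemize}
A lower bound needs some restriction of this kind, because the abstract update of \cite{gw} also allows the model $\Gamma_j=\phi$.

\begin{prop}\label{prop:reduction}
Suppose that each $x_j$, $j\ge1$, minimizes $\Gamma_j+\frac1{2\lambda_j}\|\cdot-\hat x_j\|^2$, where $\Gamma_j$ is a cut model, $\hat x_j\in X$ and $\lambda_j\in[\lambda,+\infty]$. Then $(x_j)$ is a run of CQC$(\lambda)$.
\end{prop}
\begin{proof}
By the subdifferential rule for a finite maximum, there are $\theta_l\ge0$ with sum $1$ such that
\[
0\in\sum_l\theta_l\nabla Q_l(x_j)+\frac{x_j-\hat x_j}{\lambda_j}+\partial\tilde h(x_j).
\]
This is the optimality condition of \eqref{eq:cqc} for the combination $\sum_l\theta_lQ_l$.
\end{proof}

We will compare our result with the following upper bound. Let $\mu>0$ and run QCC with the constant $\tau$ given by $\tau/(1-\tau)=8L/\mu$. Lemma 2.4 and the proof of Theorem 2.6 in \cite{gw}, in which $t_1\le\Delta_0$, show that the best of $x_0,\dots,x_j$ is $\eps$-optimal for every $j\ge1$ such that
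\begin{equation}\label{eq:upper}
j\ge1+\Big(1+\frac{8L}\mu\Big)\log\frac{4\Delta_0}{3\eps}.
\end{equation}

\begin{rem}\label{rem:unconstrained}
For $X=\R^n$ and $\mu>0$, the framework CQC$(+\infty)$ contains an accelerated method. Let $\bar x_i=x_i-\nabla\tilde f(x_i)/\mu$, so that \eqref{eq:cqc} reads $x_j=\sum_i\alpha_{ji}\bar x_i$. Let $\theta=\sqrt{\mu/(L+\mu)}$. Nesterov's method \cite[Section 2.2]{nesterovbook}, started at $y_1=u_1=\bar x_0$, is
\[
x_j=\frac{y_j+\theta u_j}{1+\theta},\qquad y_{j+1}=(1-\theta^2)x_j+\theta^2\bar x_j,\qquad u_{j+1}=(1-\theta)u_j+\theta\bar x_j .
\]
It satisfies $\tilde f(y_{j+1})-\phi_*\le2(1-\theta)^j(\tilde f(y_1)-\phi_*)$. By induction, $x_j$, $y_j$ and $u_j$ are convex combinations of $\bar x_0,\dots,\bar x_{j-1}$, so each of them is an admissible $j$-th trial point.
\end{rem}

\section{A hard instance}\label{sec:instance}

We assume that $\mu+1/\lambda>0$ and set
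\begin{equation}\label{eq:kappa}
\kappa=\frac{L}{\mu+1/\lambda}.
\end{equation}
The change of variable $x\mapsto\sqrt Lx$ turns $(L,\mu,\lambda)$ into $(1,\mu/L,\lambda L)$. It preserves $\kappa$, function values and runs. We therefore take $L=1$ in the construction and in the proofs.

\subsection{Idea of the construction}

A load is shared among the nodes of a row. A linear reward, which decreases along the row, keeps nearly all the remaining load at the first node that no cut involves yet. A convex charge, larger than the reward, makes it optimal to remove most of the load. A method can do this only after its cuts have reached the end of the row. We need a row that takes about $M$ iterations to cross and has rewards of order $M$, in units of $1/\kappa$.

The charge must detect the load even when it is spread thinly over many nodes. Since the objective is smooth, this forces each node variable to be stretched over a long interval, and a large reward is then needed to dominate the quadratic term. To justify that reward, each node has to delay the method for many iterations. We thus give each node two shorter rows of its own. They charge its load at a slightly higher rate, and so they hide the node until they have been crossed. A coarse row does this for large loads and a fine row for small ones.

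Done directly, this would double the ratio of rewards to iterations at each level of the recursion. We avoid the doubling by letting a little load move to the next node early. The fine rows get decreasing capacities, so that this early load stays hidden. At level $r$ the capacities are reset once every $r^2$ nodes, and only then is the doubling paid. The total loss is a convergent product.

\subsection{Parameters}

For $r\ge0$ let
\[
N_r=8^{(r+10)^3},\qquad \beta_r=1+2^{-r},\qquad \rho_r=8^{-(r+1)},\qquad E_r=4N_r^8 .
\]
Let $n_0=1$ and $n_r=N_r$ for $r\ge1$. Let $D_0=1$ and $D_{r+1}=n_rD_r$. Starting from $S_{-1}=0$, define
\[
\Lambda_r=S_{r-1}+5E_r\quad(r\ge0),\qquad S_0=3\Lambda_0,\qquad S_r=\Big(1+\frac2{r^2}\Big)n_r\Lambda_r\quad(r\ge1).
\]
At level $r$, the number $D_r$ will be the delay caused by one node, and $\Lambda_r$ the basic difference between the rewards of consecutive nodes.

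\begin{lemma}\label{lem:param}
The following statements hold:
\begin{itemize}
\item[a)] for every $r\ge0$,
\[
2n_rN_r^{-8}\le N_{r+1}^{-5},\qquad \rho_r^{\,r^2}\ge N_r^{-1},\qquad 2N_r^{-1}+2^{r+1}\rho_r<2^{-r};
\]
\item[b)] the universal constant $C:=\sup_{r\ge1}\Lambda_r/D_r$ is finite.
\end{itemize}
\end{lemma}
\begin{proof}
a) We have $(r+11)^3\le1.331(r+10)^3$, hence $1+5(r+11)^3\le7(r+10)^3$. Together with $n_r\le N_r$, this gives the first inequality. The second follows from $(r+1)r^2\le(r+10)^3$. In the third, both terms on the left are at most $2^{-r}/4$.

b) For $r\ge1$,
\[
\frac{\Lambda_{r+1}}{D_{r+1}}=\Big(1+\frac2{r^2}\Big)\frac{\Lambda_r}{D_r}+\frac{5E_{r+1}}{D_{r+1}},
\qquad\text{so}\qquad
C\le\Big(\Lambda_1+5\sum_{r\ge2}\frac{E_r}{D_r}\Big)\prod_{r\ge1}\Big(1+\frac2{r^2}\Big).
\]
The product converges. So does the series, because $\log_8E_r\le1+8(r+10)^3$ and $\log_8D_r\ge\sum_{i=1}^{r-1}i^3\ge(r-1)^4/4$.
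\end{proof}

From now on we assume that $\kappa\ge48C$. Let $H\ge1$ be the largest integer with $D_H\le\kappa/(48C)$; it exists since $D_1=1$. Set
\[
\ell=\Big\lfloor\frac{\kappa}{48CD_H}\Big\rfloor,\qquad M=\ell D_H,\qquad W=\frac\kappa{16}.
\]
Then
\begin{equation}\label{eq:top}
1\le\ell\le n_H,\qquad M\ge\frac\kappa{96C},\qquad 3\ell\Lambda_H\le3CM\le W .
\end{equation}
We also fix an integer $P\ge1$ and let $\omega_p=4^{1-p}$ for $p=1,\dots,P$.

\subsection{The feasible set}

A \emph{row} $R$ is a list of \emph{nodes} $e_1,\dots,e_m$. It has a \emph{level} $r$, a \emph{capacity} $b>0$ and an integer \emph{offset} $o$. Its node $e_k$ has level $r$ and \emph{rank} $o+kD_r$. The rows are generated as follows.
\begin{itemize}
\item There are $P$ \emph{top rows} $R_1,\dots,R_P$. The row $R_p$ has $\ell$ nodes, level $H$, capacity $\omega_p$ and offset $(p-1)M$. Its last node has rank $pM$.
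\item In a row with level $r\ge1$, capacity $b$ and offset $o$, each node $e=e_k$ owns two new rows. Both have $n_{r-1}$ nodes, level $r-1$ and offset $o+(k-1)D_r$. The \emph{coarse row} $\Rc_e$ has capacity $b$. The \emph{fine row} $\Rf_e$ has capacity
\[
c_e=b\,N_r^{-3}\rho_r^{\,i(k)},
\]
where $i(k)$ is the element of $\{1,\dots,r^2\}$ congruent to $k$ modulo $r^2$.
\end{itemize}
The last nodes of $\Rf_e$ and $\Rc_e$ have the same rank as $e$. All nodes descending from $e_k$ have ranks in $(o+(k-1)D_r,\,o+kD_r]$. By Lemma \ref{lem:param}a),
\begin{equation}\label{eq:caps}
bN_r^{-4}\le c_e<bN_r^{-3},\qquad\text{and}\qquad c_{e_{k+1}}=\rho_rc_{e_k}\ \text{ if $r^2$ does not divide $k$.}
\end{equation}

There is a variable $s_e$ for every node, a variable $z_e$ for every node of level at least $1$, and a variable $v_p$ for every top row. We collect them in $\xi=(s,z,v)\in\R^n$. The \emph{variables of a node} $e$ are the variables $s$ and $z$ indexed by $e$ or by its descendants. The variables of a row are those of its nodes. The \emph{load} of a row is $s(R)=\sum_{e\in R}s_e$.

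Let $Y$ be the set of all $\xi\ge0$ such that
\begin{align}
&s(R)\le b&&\text{for every row $R$, of capacity $b$,}\label{eq:Y1}\\
&s(\Rf_e)\le s_e,\quad s(\Rc_e)+z_e\le s_e,\quad z_e\le c_e&&\text{for every node $e$ of level at least $1$,}\label{eq:Y2}\\
&s(R_p)+v_p\le\omega_p&&\text{for $1\le p\le P$,}\label{eq:Y3}\\
&s(R_p)+v_p\le v_{p-1}/2&&\text{for $2\le p\le P$.}\label{eq:Y4}
\end{align}
This is a polytope containing $0$. By \eqref{eq:Y2}, all variables of a row with zero load vanish.

For a row $R$ with level $r$ and capacity $b$, let $\gamma_R=bN_r^{-8}$. Let $A$ be the diagonal matrix whose entry is $\sqrt{\gamma_R}/2$ for the variables $s_e,z_e$ with $e\in R$, and $\sqrt{\omega_p/W}$ for $v_p$. The feasible set of our instance is
\[
X=\{x\in\R^n:Ax\in Y\}.
\]

\subsection{The objective}

We first define the vector $w$ of rewards. In a row $e_1,\dots,e_m$ of level $r$, let $\nu_m=1$ and, for $k<m$,
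\[
\nu_k=\begin{cases}\nu_{k+1}+2&\text{if $r^2$ divides $k$,}\\ \nu_{k+1}+1&\text{otherwise.}\end{cases}
\]
The rewards are
\[
w(s_{e_k})=\begin{cases}\nu_k\Lambda_r+7W&\text{in a top row,}\\ \nu_k\Lambda_r&\text{in any other row,}\end{cases}
\qquad w(z_{e_k})=S_{r-1},\qquad w(v_p)=2W .
\]
In a top row, $\nu_1+2\le3\ell$. In any other row, $\nu_1+2=3$ if $r=0$, and $\nu_1+2\le n_r+n_r/r^2+2\le(1+2/r^2)n_r$ if $r\ge1$. Using \eqref{eq:top}, we obtain for every node $e$ of level $r$
\begin{equation}\label{eq:wbound}
w(s_e)+2\Lambda_r\le\begin{cases}8W&\text{in a top row,}\\ S_r&\text{in any other row.}\end{cases}
\end{equation}

Next we define the charge $B_R:\R^n\to\R$ of a row $R=(e_1,\dots,e_m)$, by induction on its level $r$. For $e\in R$, let $G_e=0$ if $r=0$ and $G_e=B_{\Rf_e}+B_{\Rc_e}$ if $r\ge1$. Then set
\begin{equation}\label{eq:psi}
\Psi_{m+1}=0,\qquad \Psi_k=\max\{G_{e_k},\ \beta_rs_{e_k}-\gamma_R+\Psi_{k+1}\},\qquad B_R=\Psi_1 .
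\end{equation}
All these functions are nonnegative and vanish at $0$. Each is a finite maximum of affine functions whose coefficients lie in $[0,2]$, because $\beta_r\le2$ and the terms of every sum involve disjoint sets of variables. In particular, they are convex and nondecreasing. They do not depend on $z$ or $v$.

Let $f_p$ be the Moreau envelope of $x\mapsto B_{R_p}(Ax)$. The objective of our instance is
\begin{equation}\label{eq:obj}
\tilde f(x)=F(x)-\frac1\kappa\langle w,Ax\rangle+\frac\mu2\|x\|^2,\qquad\text{where } F=\sum_{p=1}^Pf_p .
\end{equation}
The functions $f_p$ depend on disjoint sets of coordinates. Hence $\nabla F$ is $1$-Lipschitz, and (A1)--(A2) hold with $L=1$. Since $0\le f_p(x)\le B_{R_p}(Ax)$, both $f_p$ and $\nabla f_p$ vanish wherever the variables of $R_p$ vanish. The starting point is $x_0=0$.

\section{Complexity analysis of CQC}\label{sec:analysis}

\subsection{Bounds on the objective}

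Let $x\in X$ and $\xi=Ax$. Let $x'$ attain the minimum that defines $f_p(x)$, and let $\xi'=Ax'$. Then
\begin{equation}\label{eq:prox}
f_p(x)\ge B_{R_p}(\xi'),\qquad \nabla f_p(x)=x-x'=A\zeta\quad\text{for some }\zeta\in\partial B_{R_p}(\xi').
\end{equation}
The entries of $\zeta$ lie in $[0,2]$ and $\xi-\xi'=A^2\zeta$. Therefore
\begin{equation}\label{eq:shift}
s_e-\gamma_R/2\le s'_e\le s_e\qquad\text{for every row $R$ and every $e\in R$.}
\end{equation}
The first lemma compares charges and rewards with loads.

\begin{lemma}\label{lem:bounds}
Let $\xi\in Y$, let $\xi'$ satisfy \eqref{eq:shift}, and let $R=(e_1,\dots,e_m)$ be a row with level $r$ and capacity $b$. Then:
\begin{itemize}
\item[a)] $B_R(\xi')\ge\beta_rs(R)-N_{r+1}^{-5}\,b$;
\item[b)] $\Psi_k(\xi')\le2^{r+1}\sum_{l\ge k}s_{e_l}$ for $k=1,\dots,m+1$;
\item[c)] the variables of $R$ contribute to $\langle w,\xi\rangle$ at most $8Ws(R)$ if $R$ is a top row, and at most $S_rs(R)$ otherwise.
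\end{itemize}
\end{lemma}
\begin{proof}
a) Taking the second term of every maximum in \eqref{eq:psi} and using \eqref{eq:shift}, we get
\[
B_R(\xi')\ge\sum_{k=1}^m(\beta_rs'_{e_k}-\gamma_R)\ge\beta_rs(R)-2m\gamma_R .
\]
Since $m\le n_r$, Lemma \ref{lem:param}a) gives the claim.

b) By monotonicity we may take $\xi'=\xi$. We use induction on $r$. For $e\in R$ we have $G_e(\xi)\le2^{r+1}s_e$. This is clear for $r=0$. For $r\ge1$ it follows from $G_e(\xi)\le2^r(s(\Rf_e)+s(\Rc_e))$ and \eqref{eq:Y2}. As $\beta_r\le2^{r+1}$, backward induction on $k$ in \eqref{eq:psi} gives the claim.

c) By induction on $r$ and \eqref{eq:Y2}, the variables of a node $e\in R$ contribute at most
\[
w(s_e)s_e+S_{r-1}s(\Rf_e)+S_{r-1}\big(s(\Rc_e)+z_e\big)\le\big(w(s_e)+2S_{r-1}\big)s_e ,
\]
where only the first term on the left is present for $r=0$. We conclude with \eqref{eq:wbound}.
\end{proof}

These bounds show that an accurate solution must have $v_P>0$.

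\begin{lemma}\label{lem:gap}
We have $\Delta_0\le1$. Moreover, if $x\in X$ and $\xi=Ax$ has $v_P=0$, then $\phi(x)-\phi_*\ge\omega_P/32$.
\end{lemma}
\begin{proof}
We have $\phi(0)=0$ and $\qf(u;0)\ge-\langle w,Au\rangle/\kappa$. For $u\in X$, Lemma \ref{lem:bounds}c) and \eqref{eq:Y3} give $\langle w,Au\rangle\le8W\sum_p\omega_p\le2\kappa/3$. Hence $\Delta_0\le1$.

For the second claim, suppose first that $s(R_p)>\omega_p/2$ for some $p$. Set all variables of $R_p$ to zero, which preserves feasibility. By \eqref{eq:prox} and Lemma \ref{lem:bounds}a), $F$ decreases by at least $s(R_p)-\omega_p/8$. By Lemma \ref{lem:bounds}c), the linear term of \eqref{eq:obj} increases by at most $s(R_p)/2$. The quadratic term does not increase. So $\phi$ decreases by at least $\omega_p/8\ge\omega_P/32$.

Suppose now that $s(R_p)\le\omega_p/2$ for all $p$. Replace every $v_p$ by $\max\{v_p,\omega_p/2\}$. Then \eqref{eq:Y3} still holds. So does \eqref{eq:Y4}, because its right-hand side is now at least $\omega_{p-1}/4=\omega_p$. On $[0,\omega_p]$, the derivative of $\tilde f(A^{-1}\xi)$ with respect to $v_p$ is
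\[
-\frac{2W}\kappa+\frac{\mu Wv_p}{\omega_p}\le-\frac W\kappa=-\frac1{16},
\]
where we used $\mu\le1/\kappa$. Since $v_P$ increases by $\omega_P/2$, the objective decreases by at least $\omega_P/32$.
\end{proof}

\subsection{Structure of the trial points}

We call $\hat w\in\R^n$ a \emph{perturbed reward} if it differs from $w$ by at most $E_r$ on the variables $s_e,z_e$ with $e$ of level $r$, and by at most $W$ on the variables $v_p$. For an integer $j\ge0$, we say that $\xi\in Y$ is \emph{$j$-stationary} if there is a perturbed reward $\hat w$ such that $\langle\hat w,d\rangle\le0$ for every feasible direction $d$ at $\xi$ that changes no $s_e$ with $e$ of rank at most $j$. Let $V_j$ be the subspace of vectors supported on the coordinates $s_e$ with $e$ of rank at most $j$. Note that $V_0=\{0\}$.

The next lemma is the only place where the form of the iteration is used.

\begin{lemma}\label{lem:stationary}
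In a run of CQC$(\lambda)$, if $\nabla F(x_i)\in V_j$ for $i=0,\dots,j$, then $Ax_{j+1}$ is $j$-stationary.
\end{lemma}
\begin{proof}
Let $\xi=Ax_{j+1}$ and $\hat\xi=A\hat x_{j+1}$. Since the weights have sum $1$, the gradient at $x_{j+1}$ of the function that $x_{j+1}$ minimizes is
\[
\sum_{i=0}^j\alpha_{j+1,i}\nabla F(x_i)-\frac1\kappa A\hat w,\qquad\text{where }\ \hat w=w-\kappa A^{-2}\Big(\mu\xi+\frac{\xi-\hat\xi}{\lambda_{j+1}}\Big).
\]
Let $e$ be a node of a row $R$ with level $r$ and capacity $b$. The entries $s_e,z_e$ of both $\xi$ and $\hat\xi$ lie in $[0,b]$. On these variables, $\hat w$ thus differs from $w$ by at most $\kappa(\mu+1/\lambda)\,4b/\gamma_R=E_r$. In the same way, the difference is at most $W$ on $v_p$. So $\hat w$ is a perturbed reward.

Let $d$ be a feasible direction at $\xi$ that changes no $s_e$ with $e$ of rank at most $j$. Then $A^{-1}d$ is a feasible direction of $X$ at $x_{j+1}$ and is orthogonal to $V_j$. The optimality of $x_{j+1}$ gives $\langle\hat w,d\rangle\le0$.
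\end{proof}

We now bound the cost of removing load. The \emph{loss} of a direction $d$ is $-\langle\hat w,d\rangle$.

\begin{lemma}\label{lem:remove}
Let $\xi\in Y$ and let $\hat w$ be a perturbed reward.
\begin{itemize}
\item[a)] Let $e$ be a node of level $r$ with $s_e>0$. Some feasible direction decreases $s_e$ at unit rate, changes only variables of $e$, and has loss at most $w(s_e)+2S_{r-1}+2E_r$. If $r\ge1$ and $s_e>c_e$, this bound can be lowered by $S_{r-1}$.
\item[b)] Let $v_p>0$. Some feasible direction decreases $v_p$ at unit rate, changes only $v_p,\dots,v_P$ and variables of $R_{p+1},\dots,R_P$, and has loss at most $7W$.
\end{itemize}
\end{lemma}
\begin{proof}
a) We use induction on $r$. For $r=0$, it suffices to decrease $s_e$. Let $r\ge1$. By the induction hypothesis and \eqref{eq:wbound}, a positive load of $\Rf_e$ or of $\Rc_e$ can be decreased at unit rate with loss at most $S_{r-1}$.

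Decreasing $s_e$ has loss at most $w(s_e)+E_r$. It can only violate the first two constraints of \eqref{eq:Y2} for $e$. If the first is tight, then $s(\Rf_e)=s_e>0$, and we also decrease this load. This case cannot occur if $s_e>c_e$. If the second is tight, then $z_e$ or $s(\Rc_e)$ is positive, and we also decrease one of them, with loss at most $S_{r-1}+E_r$. Adding the losses gives both bounds.

b) We use backward induction on $p$. Decreasing $v_p$ has loss at most $3W$. It can only violate \eqref{eq:Y4} for the index $p+1$. If $p<P$ and that constraint is tight, then $s(R_{p+1})$ or $v_{p+1}$ is positive, and we decrease one of them at rate $1/2$. By a) and \eqref{eq:wbound}, or by the induction hypothesis, this adds a loss of at most $4W$.
\end{proof}

Exchange arguments now locate the load at a stationary point.

\begin{lemma}\label{lem:structure}
Let $\xi$ be $j$-stationary. Let $e=e_k$ be a node of rank greater than $j$ in a row $(e_1,\dots,e_m)$ of level $r\ge1$. Then:
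\begin{itemize}
\item[a)] $s(\Rf_e)=\min\{s_e,c_e\}$ and $s(\Rc_e)\ge s_e-c_e$;
\item[b)] $\sum_{l>k}s_{e_l}\le\rho_rc_e$, and this sum is zero if $s_e<c_e$.
\end{itemize}
Moreover:
\begin{itemize}
\item[c)] $v_p=0$ for every $p$ with $pM>j$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\hat w$ be given by the definition of stationarity. None of the directions below changes a variable $s$ whose node has rank at most $j$.

a) The last nodes of $\Rf_e$ and $\Rc_e$ have rank greater than $j$, and their perturbed rewards are at least $\Lambda_{r-1}-E_{r-1}>0$. So it is not feasible to increase the variable $s$ of either node. For the fine row, this means that $s(\Rf_e)=\min\{s_e,c_e\}$. The capacity of the coarse row is at least $s_e$, so for that row it means that $s(\Rc_e)+z_e=s_e$. Finally, $z_e\le c_e$.

b) Suppose that $s_{e_l}>0$ for some $l>k$. Decrease $s_{e_l}$ as in Lemma \ref{lem:remove}a) and increase $s_e$ at unit rate. The load of the row does not change, so the resulting direction $d$ is feasible. It satisfies
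\begin{equation}\label{eq:exchange}
\langle\hat w,d\rangle\ge(\nu_k-\nu_l)\Lambda_r-2S_{r-1}-3E_r .
\end{equation}
Since $\Lambda_r=S_{r-1}+5E_r$, the right-hand side is positive if $\nu_k-\nu_l\ge2$. Hence $\nu_k-\nu_l=1$, that is, $l=k+1$ and $r^2$ does not divide $k$. The right-hand side of \eqref{eq:exchange} then equals $2E_r-S_{r-1}$.

If $s_{e_l}>c_{e_l}$, the second bound of Lemma \ref{lem:remove}a) gives $\langle\hat w,d\rangle\ge2E_r>0$, a contradiction. Thus $s_{e_l}\le c_{e_l}=\rho_rc_e$, by \eqref{eq:caps}.

If $s_e<c_e$, then $z_e<c_e$, so we may also increase $z_e$ at unit rate. This adds at least $S_{r-1}-E_r$ and gives $\langle\hat w,d\rangle\ge E_r>0$, again a contradiction. Thus $s_e\ge c_e$.

c) Suppose that $v_p>0$. Decrease it as in Lemma \ref{lem:remove}b), and increase at unit rate the variable $s$ of the last node of $R_p$, whose rank is $pM$. The sum $s(R_p)+v_p$ does not change, so this direction $d$ is feasible. It satisfies $\langle\hat w,d\rangle\ge(\Lambda_H+7W-E_H)-7W>0$, a contradiction.
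\end{proof}

\subsection{The lower bound}

The following lemma shows that one iteration reveals at most one new rank.

\begin{lemma}\label{lem:chain}
If $x\in X$ and $\xi=Ax$ is $j$-stationary, then $\nabla F(x)\in V_{j+1}$.
\end{lemma}
\begin{proof}
We show that $\nabla f_p(x)\in V_{j+1}$ for each $p$. If $pM\le j$, this holds because $f_p$ involves only nodes of rank at most $j$. If $(p-1)M>j$, then $v_{p-1}=0$ by Lemma \ref{lem:structure}c). By \eqref{eq:Y4}, the variables of $R_p$ vanish, and so $\nabla f_p(x)=0$.

Call a row \emph{current} if its offset is at most $j$ and its last node has rank greater than $j$. In the remaining case, $R_p$ is current. Let $\xi'$ be as in \eqref{eq:prox} and \eqref{eq:shift}. We prove the following claim by induction on the level.
\begin{quote}
For every current row $R$, there is a neighborhood of $\xi'$ on which $B_R$ depends only on the $s_e$ with $e$ of rank at most $j+1$.
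\end{quote}
For $R=R_p$, the claim gives $\partial B_{R_p}(\xi')\subset V_{j+1}$, and the lemma follows from \eqref{eq:prox}.

A current row of level $0$ consists of one node of rank $j+1$, so the claim holds for it. Let $R$ be current, with level $r\ge1$ and capacity $b$. Let $e=e_k$ be its first node of rank greater than $j$. Then $\Rf_e$ and $\Rc_e$ are current. We show that
\begin{equation}\label{eq:mask}
G_e(\xi')>\beta_rs_e-\gamma_R+\Psi_{k+1}(\xi').
\end{equation}

Suppose that $s_e<c_e$. By Lemmas \ref{lem:structure}b) and \ref{lem:bounds}b), $\Psi_{k+1}(\xi')=0$. By Lemma \ref{lem:structure}a), the fine row has load $s_e$. The charge of the coarse row is nonnegative, so Lemma \ref{lem:bounds}a) and \eqref{eq:caps} give
\[
G_e(\xi')\ge\beta_{r-1}s_e-N_r^{-5}c_e>\beta_rs_e-N_r^{-8}b=\beta_rs_e-\gamma_R .
\]

Suppose that $s_e\ge c_e$. By Lemmas \ref{lem:structure}b) and \ref{lem:bounds}b), $\Psi_{k+1}(\xi')\le2^{r+1}\rho_rc_e$. By Lemma \ref{lem:structure}a), $s(\Rf_e)+s(\Rc_e)\ge s_e$. We apply Lemma \ref{lem:bounds}a) to both rows, and then use $\beta_{r-1}=\beta_r+2^{-r}$, \eqref{eq:caps} and Lemma \ref{lem:param}a):
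\[
G_e(\xi')\ge\beta_{r-1}s_e-2N_r^{-5}b\ge\beta_rs_e+\big(2^{-r}-2N_r^{-1}\big)c_e>\beta_rs_e+2^{r+1}\rho_rc_e .
\]
This proves \eqref{eq:mask} in both cases.

Since $s'_e\le s_e$, the first term of the maximum that defines $\Psi_k$ is strictly larger than the second at $\xi'$. By continuity, $\Psi_k=G_e$ near $\xi'$. By the induction hypothesis, $G_e$ involves near $\xi'$ only nodes of rank at most $j+1$. Finally, $B_R$ is a function of $\Psi_k$ and of the variables of $e_1,\dots,e_{k-1}$, which belong to nodes of rank at most $j$. This proves the claim.
\end{proof}

Combining the last lemmas gives our main result.

\begin{theorem}[Lower bound for CQC]\label{thm:main}
There are universal constants $c_0>0$ and $\kappa_0>0$ with the following property. Let $L>0$, $\mu\ge0$ and $\lambda\in(0,+\infty]$ satisfy $\mu+1/\lambda>0$ and
\[
\kappa=\frac L{\mu+1/\lambda}\ge\kappa_0,
\]
and let $0<\eps<1/32$. Then there is an instance of \eqref{eq:pb} satisfying (A1)--(A2), with $x_0=0\in X$ and $\Delta_0\le1$, such that for every run of CQC$(\lambda)$ from $x_0$ and every
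\[
k\le c_0\,\kappa\log(1/\eps),
\]
the linear span of $x_0,\dots,x_k$ contains no $\eps$-optimal point.
\end{theorem}
\begin{proof}
Take $\kappa_0=48C$ and $c_0=1/(480C)$. Use the instance of Section \ref{sec:instance}, where $P\ge1$ is the largest integer with $\omega_P/32>\eps$. Then $1/\eps\le32\cdot4^P\le128^P$, so $\log(1/\eps)\le5P$. By \eqref{eq:top}, every $k$ as in the statement satisfies $k\le PM$.

We have $\nabla F(x_0)=0\in V_0$. By induction, Lemmas \ref{lem:stationary} and \ref{lem:chain} show that $Ax_j$ is $(j-1)$-stationary and that $\nabla F(x_j)\in V_j$ for all $j\ge1$. By Lemma \ref{lem:structure}c), the entry $v_P$ of $Ax_j$ is zero for all $j\le PM$. The entry $v_P$ of $Au$ is therefore zero for every $u$ in the span of $x_0,\dots,x_k$. Either such a point is infeasible, or Lemma \ref{lem:gap} gives $\phi(u)-\phi_*\ge\omega_P/32>\eps$. The same lemma gives $\Delta_0\le1$.
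\end{proof}

\begin{cor}[Complexity of QCC and QB]\label{cor:main}
Let $\mu>0$, $L/\mu\ge2\kappa_0$ and $0<\eps<1/32$. Consider all instances, in all dimensions, that satisfy (A1)--(A2) and $\Delta_0\le1$.
\begin{itemize}
\item[a)] Among the variants of QCC that use cut models, with any rule for choosing the models and the parameters $\tau_j$, the best worst-case number of iterations needed to find an $\eps$-optimal point is $\Theta((L/\mu)\log(1/\eps))$. A constant $\tau$ attains this order.
\item[b)] Every variant of QB that uses cut models, prox-centers in $X$ and stepsizes $\lambda_j\ge1/\mu$ needs more than $(c_0/2)(L/\mu)\log(1/\eps)$ iterations in the worst case, whatever its rules for $\tau_j$, $\lambda_j$ and serious steps.
\end{itemize}
\end{cor}
\begin{proof}
Apply Proposition \ref{prop:reduction} and Theorem \ref{thm:main}, with $\lambda=+\infty$ for a) and $\lambda=1/\mu$ for b). The upper bound in a) is \eqref{eq:upper}.
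\end{proof}

\begin{rem}
Each top row gives rise to $2^{H-r}M/D_r$ nodes of level $r$, so $n\le P(2^{H+2}M+1)$. Since $D_H\le M\le\kappa$, we have $H=\mathcal O((\log\kappa)^{1/4})$. The instance thus has dimension at most $\kappa^{1+o(1)}\log(1/\eps)$, and $X$ is described by $\mathcal O(n)$ inequalities. Also, $F$ does not depend on $v$, so $\mu$ is the exact constant of strong convexity of $\tilde f$ on $\R^n$. The slow convergence is therefore not caused by underestimating the curvature of the cuts.
\end{rem}

\section{Conclusion and extensions}\label{sec:conc}

For smooth strongly convex problems over polytopes with large $L/\mu$, the dimension-free bound of \cite{gw} for QCC is optimal up to a constant factor among all methods whose trial points minimize combinations of the cuts. Since the hard instance is the same for all weights, a faster method has to change where the gradient is evaluated, for instance by averaging trial points or by taking short proximal steps. Three questions remain open here.
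\begin{itemize}
\item[(A)] Our polytope is built for the purpose. Does the same bound hold when $X$ is a box, a standard simplex or a Euclidean ball?
\item[(B)] Theorem \ref{thm:main} weakens when stepsizes much smaller than $1/\mu$ are allowed. What is the best complexity of QB with unrestricted $\lambda_j$, if the prox-centers must be earlier trial points?
\item[(C)] The constants $1/c_0$ and $\kappa_0$ are astronomically large. How large is the constant factor that the best weights can gain over \eqref{eq:upper}?
\end{itemize}

\end{document}
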